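# The Limits of Quantile Process Regression with Sampled Levels, and the Benefit of Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep quantile process regression fits a conditional quantile function by attaching one random quantile level to each observation. Kuang, Wang, Jiao and Zhou (2026) use it for distributional off-policy evaluation and obtain the rate $n^{-\beta/(2\beta+d)}$, where $d$ counts the level as an input. We show that this rate is a limit of the objective itself. For every function class and every penalty, convex or not, the minimizer has worst-case error of at least this order at the training points, although the minimax rate is $n^{-\beta/(2\beta+d-1)}$. The bound extends to the Wasserstein error, both for polynomially larger networks and for non-crossing classes of unlimited complexity in the level. We also determine how many levels per observation close the gap. Finally, we show that overfitting can close it with a single level. A crossing step-function fit, whose own error is at least of order $1/\log n$, generates a law that is minimax optimal up to a logarithm when $\beta\le2$. In finite Markov decision processes this fit attains the parametric rate up to a logarithm, and no non-crossing class does.

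## 1 Introduction

Distributional off-policy evaluation (OPE) asks for the law of a policy's return, given transitions collected under another policy. A popular approach represents that law by a function $f(x,\tau)$ of the state-action pair and a quantile level. The function is trained with the check loss at randomly drawn levels (Dabney et al., 2018).

Kuang et al. (2026), henceforth KWJZ, analyze such a method, called DQPOPE. Each Bellman update minimizes the check loss over a ReLU network, with one uniform level per transition. For $\beta$-Hölder quantile functions of $d$ inputs, their Theorems 4.11 and 4.12 give excess risk $n^{-2\beta/(2\beta+d)}$ and Wasserstein error $n^{-\beta/(2\beta+d)}$, up to logarithms.

This is the optimal rate for regression in $d$ dimensions. However, a response is informative about all levels at once, and known minimax rates for conditional laws involve only the covariate dimension (Dombry et al., 2023; Schmidt-Hieber and Zamolodtchikov, 2024). One might therefore expect a better architecture, a better regularizer or a non-crossing constraint to remove one dimension. Information-theoretic bounds cannot settle this, because the data do support the faster rate. Our contributions are as follows.

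- **A lower bound for every class and penalty.** No penalized minimizer of the one-level objective beats the rate of KWJZ at the training points. Under explicit size conditions, the same holds for the excess risk and the one-step Bellman error.
- **The price of sampling levels.** With $m$ levels per observation, the best rate for non-crossing classes of moderate complexity in $x$ is $(nm)^{-\beta/(2\beta+d)}$. Reaching the minimax rate takes about $n^{1/(2\beta+d-1)}$ levels.
- **A polynomial benefit of crossing.** An unpenalized minimizer over a linear space of step functions nearly attains the minimax Wasserstein rate with one level. Imposing the correct constraint that quantile curves do not cross makes it polynomially slower.

## 2 Problem Setup and Notations

**Notations.** Fix $\beta\ge1$, $d\ge1$ and $H\ge3$. Let $\mathcal X=[0,1]^{d-1}$, which is a single point when $d=1$. Positive constants $c,C$ depend only on $(\beta,d,H)$, and all results hold for $n\ge n_0(\beta,d,H)$. Norms refer to Lebesgue measure on $[0,1]^d$. Estimators and suprema are assumed measurable.

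For $f:\mathcal X\times[0,1]\to[0,1]$, let $\eta_f(x)$ be the law of $f(x,U)$ with $U$ uniform, and let $F_f(\cdot\mid x)$ be its distribution function. We call $f$ *non-crossing* if it is nondecreasing in $\tau$. Its *slices* are the functions $x\mapsto f(x,\tau)$. We write Pdim for pseudo-dimension, and bounds on it are taken to be at least 1. Define
$$\mathcal W(f,g)=\int_{\mathcal X}W_1(\eta_f(x),\eta_g(x))\,dx .$$
The metric $\overline{\mathcal W}_{1,\mu}$ of KWJZ takes the $L_2$ norm in $x$ instead. Thus $\mathcal W\le\overline{\mathcal W}_{1,\mu}\le\|f-g\|_2$. If $f$ and $g$ are non-crossing, then $\mathcal W(f,g)=\|f-g\|_1$.

**Off-policy evaluation.** DQPOPE splits $N$ independent transitions into $T$ batches of size $n$. At step $t$ it forms the responses $y_i=r_i+\gamma\hat f_{t-1}(s_i',a_i',u_i)$, with $a_i'\sim\pi(\cdot\mid s_i')$ and $u_i$ uniform. We use the usual convention that $y_i=r_i$ when $s_i'$ is terminal. It then regresses $y_i$ on $x_i=(s_i,a_i)$ to obtain $\hat f_t$. The output $\hat{\boldsymbol\eta}_T$ is the mixture of the laws $\eta_{\hat f_T}(x)$ over the initial pair. The target $\boldsymbol\eta^\pi$ is the law of the return.

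**The regression step.** We study one update in a favorable model. The data are
$$y_i=f^*(x_i,v_i),\qquad (x_i,v_i)\ \text{i.i.d. uniform on }\mathcal X\times[0,1],\qquad i\le n,$$
where the ranks $v_i$ are unobserved. Let $\mathcal G([0,1]^d,\beta,H)$ be the Hölder ball of KWJZ. The quantile function $f^*$ ranges over
$$\mathcal Q=\Big\{f\in\mathcal G([0,1]^d,\beta,H):\ f(x,0)=0,\ f(x,1)=1,\ \tfrac12\le\tfrac{f(x,\tau')-f(x,\tau)}{\tau'-\tau}\le2\Big\}.$$

Let $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$ and $\mathcal L(f)=\mathbb E\rho_\tau(Y-f(X,\tau))$, with $\tau$ uniform. The conditional density lies in $[\frac12,2]$. Hence every $[0,1]$-valued $f$ satisfies
$$\tfrac14\|f-f^*\|_2^2\le\mathcal L(f)-\mathcal L(f^*)\le\|f-f^*\|_2^2. \tag{1}$$
So the curvature conditions of KWJZ, their Assumptions 4.5 and 4.10, hold globally.

## 3 Quantile Process Regression with Sampled Levels

### 3.1 Penalized Minimizers

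Attach independent uniform levels $\tau_{i1},\dots,\tau_{im}$ to each observation. A *penalized minimizer* is an estimator
$$\hat f\in\arg\min_{f\in\mathcal F}\big\{\hat{\mathcal L}(f)+\Omega(f)\big\},\qquad 
\hat{\mathcal L}(f)=\frac1{nm}\sum_{i,l}\rho_{\tau_{il}}\big(y_i-f(x_i,\tau_{il})\big). \tag{2}$$
Here $\mathcal F$ is any class of $[0,1]$-valued functions, and $\Omega$ is any real functional for which the minimum is attained. The range restriction is the sup-norm bound of KWJZ after rescaling.

Both $\mathcal F$ and $\Omega$ may be tailored to $n$, $m$ and $\mathcal Q$. The penalty may also depend on $x_1,\dots,x_n$ and, when $m=1$, on the levels. It may not depend on the responses.

DQPOPE is the case $m=1$, $\Omega=0$. KWJZ use $m>1$ in their application to clinical data. The crossing penalty of Shen et al. (2024) is also of the form (2).

### 3.2 A Step-Function Class That Crosses

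Split the levels into $B$ bins $J_b=((b-1)/B,b/B]$, and fix $h\le1/4$. For each bin and each coordinate of $\mathcal X$, draw an independent uniform shift $s\in[0,h)$. Cut that coordinate at the points of $(s+h\mathbb Z)\cap[h,1-h]$.

Each bin thus has its own partition of $\mathcal X$ into boxes with sides in $[h,2h]$. Let $\mathcal S_{h,B}$ be the $[0,1]$-valued functions that are constant on every cell $A\times J_b$, where $A$ is a box of bin $b$.

For $m=1$ and $\Omega=0$, the minimizer on a nonempty cell is almost surely unique. It is the $\lceil\sum\tau_i\rceil$-th smallest response in the cell, where the sum runs over that cell. Empty cells may be given any value in $[0,1]$.

## 4 Theoretical Results

Write
$$\epsilon_{n,m}=(nm)^{-\frac{\beta}{2\beta+d}},\qquad \epsilon_n=\epsilon_{n,1},\qquad \epsilon_n^*=n^{-\frac{\beta}{2\beta+d-1}},\qquad m_n^*=n^{\frac1{2\beta+d-1}}.$$
The rate of KWJZ is $\epsilon_n$, and $\epsilon_{n,m}=\epsilon_n^*$ at $m=m_n^*$. All proofs are in the Supplementary Material.

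### 4.1 Lower Bounds for Every Class and Penalty

**Theorem 4.1 (Error at the training points).** *Let $m=1$, and let $\mathcal F$ and $\Omega$ be arbitrary. Suppose that ties in (2), if any, are broken by a fixed total order on $\mathcal F$. Then*
$$\sup_{f^*\in\mathcal Q}\ \mathbb E\,\frac1n\sum_{i=1}^n\big|\hat f(x_i,\tau_i)-f^*(x_i,\tau_i)\big|\ \ge\ c\,\epsilon_n .$$

Near the truth, the slope of the $i$-th loss term depends on $y_i$ only through the bit $\mathbf 1\{y_i\le f(x_i,\tau_i)\}$. The estimator nevertheless has the full responses, and the hypotheses in our proof are easy to tell apart from the data. We show that no minimizer of (2) can exploit this, because chance fluctuations in the bits move the objective more than the signal does.

**Theorem 4.2 (Population error).** *Let $1\le m\le m_n^*$, and let $\hat f$ be any penalized minimizer.*

*(i) If $\operatorname{Pdim}(\mathcal F)\le K$, then*
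$$\sup_{f^*\in\mathcal Q}\mathbb E\|\hat f-f^*\|_1\ge c\,\epsilon_{n,m}-C\,\frac{K\log n}{n}.$$

*(ii) If all members of $\mathcal F$ are non-crossing, and their slices lie in a class of pseudo-dimension at most $K_0$, then*
$$\sup_{f^*\in\mathcal Q}\mathbb E\,\mathcal W(\hat f,f^*)\ge c\,\epsilon_{n,m}-C\sqrt{\frac{K_0\log n}{n}} .$$

The networks of KWJZ have $K$ of order $n\epsilon_n^2$, up to logarithms. By part (i) and (1), their excess risk exponent cannot be improved by any penalty or by any class up to nearly $1/\epsilon_n$ times larger. Part (ii) places no limit on complexity in $\tau$. For $d=1$ it covers every non-crossing class, with $K_0=1$.

Some size condition is necessary when $d\ge2$. Any estimator acquires zero training loss once we redefine $f(x_i,\cdot)\equiv y_i$.

For a fit that crosses, $\mathcal W$ can be smaller than the $L_1$ error. The next result shows that this cannot improve the rate unless the class size or the excess risk is polynomially larger than in KWJZ.

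**Theorem 4.3 (Wasserstein error with crossing).** *Let $m=1$, $\beta>1$ and $\operatorname{Pdim}(\mathcal F)\le K$. There is a constant $c_1>0$ such that every penalized minimizer with*
$$\sigma^2:=\frac{K\log n}n+\sup_{f^*\in\mathcal Q}\mathbb E\|\hat f-f^*\|_2^2\ \le\ c_1\,\epsilon_n^{\,1+1/\min(\beta,3)}$$
*satisfies $\sup_{f^*\in\mathcal Q}\mathbb E\,\mathcal W(\hat f,f^*)\ge c\,\epsilon_n$.*

When $\Omega=0$, we have the standard bound
$$\mathbb E\|\hat f-f^*\|_2^2\le8\inf_{f\in\mathcal F}\|f-f^*\|_2^2+CK\log n/n. \tag{3}$$
Theorem 4.3 therefore applies to the unconstrained networks of KWJZ. It also applies to every class containing them with $K\log n=o\big(n\epsilon_n^{1+1/\min(\beta,3)}\big)$.

### 4.2 The Number of Levels Needed

**Theorem 4.4.** *For every $m\ge1$, there is a class of non-crossing piecewise polynomials whose unpenalized minimizer satisfies*
$$\sup_{f^*\in\mathcal Q}\mathbb E\|\hat f-f^*\|_2^2\le C(\epsilon_{n,m}+\epsilon_n^*)^2 .$$
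*If $m\le m_n^*/\log^2n$, its slices satisfy $K_0\log n/n=o(\epsilon_{n,m}^2)$. Moreover, every estimator of any kind has $\sup_{f^*\in\mathcal Q}\mathbb E\,\mathcal W(\hat f,f^*)\ge c\,\epsilon_n^*$.*

The last statement is the standard minimax bound, included as a benchmark. The first two show that Theorem 4.2(ii) is sharp up to constants for $m\le m_n^*/\log^2n$. In this range, the error is governed by the number $nm$ of loss terms. Up to logarithms, $m_n^*$ levels are necessary and sufficient for these classes to reach the minimax rate.

### 4.3 Crossing Removes the Extra Dimension

**Theorem 4.5.** *Suppose that $\beta\le2$ or $d=1$. Take $m=1$, $\Omega=0$ and $\mathcal F=\mathcal S_{h,B}$, with*
$$h=(\log n/n)^{1/(2\beta+d-1)},\qquad B=\lfloor h^{-2\beta}\rfloor .$$
*Then, for every $f^*\in\mathcal Q$,*
$$\mathbb E\,\mathcal W(\hat f,f^*)\le C\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d-1}},\qquad\text{while}\qquad \mathbb E\|\hat f-f^*\|_1\ge\frac c{\log n}.$$
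*If $\beta\le3/2$ or $d=1$, the first bound also holds for $\overline{\mathcal W}_{1,\mu}$.*

Each fitted value is an order statistic of about $\log n$ responses, so it is a poor quantile estimate. But an order statistic of uniformly random rank has the parent distribution. Drawing a uniform level performs this mixing up to an error of $1/B$.

The slices of $\mathcal S_{h,B}$ lie in a union of $B$ linear spaces of dimension at most $h^{-(d-1)}$. Sauer's lemma then gives $K_0\le Ch^{-(d-1)}\log n$. By Theorem 4.2(ii), every non-crossing class with these slices has worst-case error at least $c\epsilon_n$, under every penalty. Sorting after the fit and constraining during the fit thus lead to different exponents.

### 4.4 Consequences for Off-Policy Evaluation

Consider finite Markov decision processes in which each nonterminal pair has sampling probability at least $\mu_{\min}$. Normalize rewards to $[0,1]$ on terminal transitions and to $[0,1-\gamma]$ otherwise.

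**Proposition 4.6.** *Run DQPOPE with one level per transition.*

*(i) For every non-crossing class and every penalty, there is a process with one nonterminal state, one action and a reward quantile function in $\mathcal Q$ (with $d=1$) such that*
$$\mathbb E\,W_1(\boldsymbol\eta^\pi,\hat{\boldsymbol\eta}_T)\ge c\,N^{-\beta/(2\beta+1)}.$$

*(ii) Use unconstrained step functions with $B=\lfloor n\mu_{\min}/\log n\rfloor\ge1$ level bins at each pair, and take $T=\lceil\log N/(1-\gamma)\rceil$. Then, for every such process and all reward laws,*
$$\mathbb E\,W_1(\boldsymbol\eta^\pi,\hat{\boldsymbol\eta}_T)\le\frac{C\log N}{(1-\gamma)^{3/2}\sqrt{\mu_{\min}N}} .$$

In part (i) the data are on-policy, and the sample mean estimates the value at rate $N^{-1/2}$. For Lipschitz quantile functions, every non-crossing version of DQPOPE is limited to $N^{-1/3}$.

**Remark 1 (Scope).** The lower bounds concern global minimizers of (2), with the levels drawn once. They do not cover redrawing the levels at each gradient step, or tuning on held-out responses. For $d\ge2$ they concern the conditional laws, and the mixture $\boldsymbol\eta^\pi$ may be easier to estimate. We do not know a natural analogue of Theorem 4.5 for $\beta>2$ and $d\ge2$.

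## 5 Conclusion

The extra dimension in the rate of DQPOPE comes from sampling one level per transition. No architecture or penalty removes it from the error of the fitted function at the training points. It can be removed by sampling polynomially many levels. For finite state spaces, and for smoothness up to two, it can also be removed from the generated law by overfitting in the level and letting the curves cross.

---

# SUPPLEMENTARY MATERIAL

Section A discusses related work. Section B proves the inequality behind the lower bounds for penalized minimizers. Sections C to E prove the results of Section 4, and Section F contains two empirical process lemmas.

## A Related Work

### A.1 Sampled Levels

Random levels are used by Dabney et al. (2018) and Tagasovska and Lopez-Paz (2019). The closest works are Shen et al. (2024) and KWJZ, which prove upper bounds for the one-level objective over particular networks.

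Two lower bounds are known for specific procedures with fixed levels. Volgushev et al. (2019) determine the grid size needed by a divide-and-conquer estimator. Cheng et al. (2026) show that common step sizes are suboptimal for quantile temporal-difference learning.

The one-bit interpretation after Theorem 4.1, and the rate $n^{-1/3}$, recall current status data (Groeneboom and Wellner, 1992). In that model the responses are censored. Here they are fully observed.

### A.2 Lower Bounds for Families of M-Estimators

Birgé and Massart (1993) exhibit classes over which empirical risk minimization is suboptimal. In sparse or high-dimensional linear models, Zhang et al. (2017) treat separable penalties, and Celentano and Montanari (2022) treat convex penalties. We know of no earlier lower bound for (2) that covers all classes and penalties.

Our proof uses two classical tools: Assouad's averaging over a hypercube, and the revealed-preference step of adding two optimality inequalities. The new ingredient is the coupling to which they are applied.

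### A.3 Rearrangement and Overfitting

Chernozhukov et al. (2010) show that sorting a quantile curve never increases its $L_p$ error. In Theorem 4.5, sorting reduces the error from at least $c/\log n$ to nearly the minimax rate. This is in the spirit of Nakkiran and Bansal (2020), who observe that interpolating predictors can reproduce the law of the labels. The use of shifted partitions to cancel first-order bias is taken from Scott (1985) and Arlot and Genuer (2014).

## B The Basic Inequality

We use the identity
$$\rho_\tau(y'-q)-\rho_\tau(y-q)=\int_y^{y'}\big(\tau-\mathbf 1\{z<q\}\big)\,dz. \tag{4}$$

**Lemma B.1.** *If $\hat f$ minimizes $\hat{\mathcal L}+\Omega$ and $\hat f'$ minimizes $\hat{\mathcal L}'+\Omega$ over $\mathcal F$, then*
$$[\hat{\mathcal L}'(\hat f')-\hat{\mathcal L}'(\hat f)]-[\hat{\mathcal L}(\hat f')-\hat{\mathcal L}(\hat f)]\le0 .$$
*Equality holds only if both functions minimize both objectives.*

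*Proof.* Add the two optimality inequalities. The penalty cancels. ∎

**Lemma B.2.** *For every $M\ge1$, there are random vectors $\omega,\omega'$, each uniform on $\{0,1\}^M$, and an event $G$ determined by either vector alone, with the following properties. Write $\mathcal I=\{p:\omega_p\ne\omega_p'\}$.*

*(a) On $G$ we have $\omega\le\omega'$, and $\mathbb E|\mathcal I|\mathbf 1_G\ge\sqrt M/8$.*

*(b) On $G$ and given $\omega$, all zeros of $\omega$ have the same probability of lying in $\mathcal I$, and it is at most $8/\sqrt M$. The same holds for the ones of $\omega'$, given $\omega'$.*

*Proof.* Draw $w\sim\mathrm{Bin}(M,\frac12)$ and an independent uniform ordering of the coordinates. Let $\omega$ indicate the first $w$ coordinates, and let $\omega'$ indicate the first $M-w$. Both vectors are uniform.

Put $V=M-2w$ and $G=\{0<V\le4\sqrt M\}$. On $G$ we have $|\mathcal I|=V$. The variable $V$ is symmetric, with $\mathbb EV^2=M$ and $\mathbb EV^4\le3M^2$. Hölder's inequality gives $\mathbb E|V|\ge\sqrt{M/3}$. Hence
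$$\mathbb EV\mathbf 1_G\ge\tfrac12\sqrt{M/3}-\frac{M/2}{4\sqrt M}\ge\frac{\sqrt M}8 .$$
On $G$ and given $\omega$, the set $\mathcal I$ is a uniform $V$-subset of the $M-w\ge M/2$ zeros of $\omega$. Given $\omega'$, it is a uniform $V$-subset of the $M-w$ ones of $\omega'$. ∎

### B.1 The Hypotheses

Let $m\le m_n^*$ and $h^{-1}=4\lceil(nm)^{1/(2\beta+d)}\rceil$, so that $mh\le1$. Partition $\mathcal X\times[\frac14,\frac12]$ into $k=h^{-d}/4$ cubes $Q_j$ of side $h$. Let $Q_j^\circ$ be the concentric cube of side $h/2$.

Rescale one fixed smooth bump to obtain functions $0\le\psi_j\le1$, supported in the interior of $Q_j$ and equal to 1 on $Q_j^\circ$. Put
$$\alpha=\kappa h^\beta,\qquad f_\theta(x,\tau)=\tau+\alpha\sum_j\theta_j\psi_j(x,\tau),\qquad\theta\in\{0,1\}^k .$$
Let $c_d=2^{-d-15}$. Since $\beta\ge1$ and $H\ge3$, we can fix a constant $\kappa\le c_d/32$ such that every $f_\theta$ lies in $\mathcal Q$. Then $\alpha\asymp\epsilon_{n,m}$.

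Index the loss terms by $p=(i,l)$, and put $\zeta_p=(x_i,\tau_{il},v_i)$. Let $\mathbb P_n$ denote the average over the $nm$ terms. Let $P$ denote Lebesgue integration over $\zeta=(x,\tau,v)$. Functions of $(x,\tau)$ are also regarded as functions of $\zeta$. Define the reflection
$$\iota(x,\tau,v)=\begin{cases}(x,\tau,1-v),&m=1,\\(x,1-\tau,v),&m\ge2.\end{cases}$$

Let $\lambda_j$ be the tent function of height $\frac18$ on the level interval of $Q_j^\circ$. Set
$$S_j=\{\zeta:(x,\tau)\in Q_j^\circ,\ v\le\lambda_j(\tau)\},\qquad R_j=\{\zeta:(x,v)\in Q_j\}.$$
Terms in $S_j$ have a level in the $j$-th cube and a very low response. Terms in $R_j$ are those whose response can depend on $\theta_j$. The $2k$ sets $S_j$ and $\iota S_j$ are disjoint. The expected number of terms in $S_j\cup\iota S_j$ is $\bar M=nm(h/2)^d/8$, and
$$k\bar M=2^{-d-5}nm,\qquad \alpha\sqrt{\bar M}\le\kappa,\qquad\bar M\to\infty. \tag{5}$$

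Finally, let $\ell_f(\zeta)=\rho_\tau(v-f(x,\tau))$ and $\psi=\sum_j\psi_j$. When the truth is $f_\theta$, define
$$\Delta_f=f-f_\theta,\qquad D_f=\ell_f-\ell_f\circ\iota,\qquad\delta_f=D_f-D_{f_\theta},$$
$$g_f(\zeta)=\frac1\alpha\int_v^{v+\alpha\psi(x,v)}\big(\mathbf 1\{z<f(x,\tau)\}-\mathbf 1\{z<\tau\}\big)\,dz .$$

### B.2 Comparing Two Coupled Samples

**Proposition B.3.** *For every penalized minimizer, there is a $\theta$ such that*
$$\mathbb E_\theta\sum_j\Big\{|\mathbb P_n\delta_{\hat f}\mathbf 1_{S_j}|+|\mathbb P_n\delta_{\hat f}\mathbf 1_{\iota S_j}|+\kappa\,|\mathbb P_ng_{\hat f}\mathbf 1_{R_j}|\Big\}\ge c_d\,\alpha. \tag{6}$$

*Proof.* Let $\Lambda_j(\theta)$ be the expectation of the $j$-th summand. Fix $j$ and a vector $\theta$ with $\theta_j=0$. Let $\theta'$ be the same vector with $\theta'_j=1$. We couple samples from $f_\theta$ and $f_{\theta'}$ so that the second, whose quantiles are higher in $Q_j$, has more terms pulling the fit down there.

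*Step (i): The coupling.* Let $M$ be the number of terms in $S_j\cup\iota S_j$. Given $(x_i,v_i)$, observation $i$ contributes a binomial count with mean at most $mh\le1$. The second moment of this count is at most twice its mean, so $\operatorname{Var}M\le2\bar M$. For large $n$, it follows that $\Pr(M\ge\bar M/2)\ge\frac12$.

For these $M$ terms, put $\omega_p=\mathbf 1\{\zeta_p\in S_j\}$. Let $\mathcal H$ record the unordered pair $\{\zeta_p,\iota\zeta_p\}$ for these terms, and $\zeta_p$ itself for all other terms. Given $\mathcal H$, the bits $\omega_p$ are independent and fair. For $m=1$, this holds because the triples are independent and $\iota$ preserves measure. For $m\ge2$, it holds because $\iota$ moves only the level, and the levels are i.i.d. uniform given all $(x_i,v_i)$.

Replace $\omega$ by the vector $\omega'$ of Lemma B.2. This gives an array $(\zeta_p')$ with the same law as $(\zeta_p)$. Generate responses from $(\zeta_p)$ using $f_\theta$, and from $(\zeta'_p)$ using $f_{\theta'}$. Call the two fits $\hat f$ and $\hat f'$.

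The covariates are unchanged, and for $m=1$ so are the levels. The two problems therefore have the same penalty. Write $nm$ times the left side of Lemma B.1 as $\sum_pT_p$, with one summand per loss term. Then $\sum_pT_p\le0$. We work on the event $G'=G\cap\{M\ge\bar M/2\}$.

*Step (ii): Reflected terms.* If $p\in\mathcal I$, then $\zeta_p'=(x,\tau,v)\in S_j$ and $\zeta_p=\iota\zeta_p'$. In both samples the rank is outside $[\frac14,\frac12]$, so the response equals the rank. Therefore
$$T_p=D_{\hat f'}(\zeta_p')+D_{\hat f}(\zeta_p)=T_p^0+\delta'_{\hat f'}(\zeta_p')+\delta_{\hat f}(\zeta_p).$$
Here $\delta'$ is centered at $f_{\theta'}$, and
$$T_p^0=(\ell_{f_{\theta'}}-\ell_{f_\theta})(\zeta_p')-(\ell_{f_{\theta'}}-\ell_{f_\theta})(\zeta_p).$$

At $\zeta_p'$, the two functions equal $\tau+\alpha$ and $\tau$, and $v\le\frac18<\tau$. So the first difference is $(1-\tau)\alpha\ge\alpha/2$. If $m=1$, the second difference is $-\tau\alpha$, because the response is at least $\frac78$. If $m\ge2$, it is zero, because the two functions agree at level $1-\tau$. Thus $T_p^0\ge\alpha/2$.

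*Step (iii): Other terms.* If $p\notin\mathcal I$, then $\zeta_p=\zeta_p'$. Outside $R_j$ the two responses agree, and $T_p=0$. In $R_j$ they are $v$ and $v+\alpha\psi(x,v)$, and (4) gives
$$T_p=\alpha\,g_{\hat f}(\zeta_p)-\alpha\,g_{\hat f'}(\zeta_p').$$
No reflected term lies in $R_j$ in either array. Hence, on $G'$,
$$\frac\alpha2|\mathcal I|\le-\sum_{p\in\mathcal I}\delta_{\hat f}(\zeta_p)-\sum_{p\in\mathcal I}\delta'_{\hat f'}(\zeta_p')+\alpha nm\Big(|\mathbb P_ng_{\hat f}\mathbf 1_{R_j}|+|\mathbb P_n'g_{\hat f'}\mathbf 1_{R_j}|\Big), \tag{7}$$
where $\mathbb P_n'$ averages over the second array.

*Step (iv): Averaging.* The fit $\hat f$ and the event $G'$ are determined by $(\mathcal H,\omega)$. By Lemma B.2(b), on $G'$ the conditional mean of the first sum in (7) has absolute value at most
$$8\sqrt{2/\bar M}\;nm\,|\mathbb P_n\delta_{\hat f}\mathbf 1_{\iota S_j}|.$$
Conditioning on $(\mathcal H,\omega')$ gives the corresponding bound for the second sum, with $S_j$ in place of $\iota S_j$.

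Multiply (7) by $\mathbf 1_{G'}$ and take expectations. Lemma B.2(a) and the bound $\alpha\le\kappa/\sqrt{\bar M}$ give
$$\frac{\alpha}{32}\sqrt{\bar M/2}\le8\sqrt{2/\bar M}\;nm\,\big(\Lambda_j(\theta)+\Lambda_j(\theta')\big).$$
So the average of $\Lambda_j$ over the hypercube is at least $2^{-10}\alpha\bar M/(nm)$. Summing over $j$ and using (5) proves (6). ∎

For later use, define
$$N_f(\zeta)=\mathbf 1\big\{v\in[\tfrac14,\tfrac12],\ |v-\tau|\le|f(x,\tau)-\tau|+\alpha\big\}.$$
If $g_f\neq0$, some $z\in[v,v+\alpha]$ lies between $\tau$ and $f(x,\tau)$. Hence $|g_f|\le N_f$. The check loss is 1-Lipschitz, so $|\delta_f|\le|\Delta_f|+|\Delta_f|\circ\iota$. Thus (6) implies
$$\mathbb E_\theta\,\mathbb P_n\big(|\Delta_{\hat f}|+|\Delta_{\hat f}|\circ\iota+\kappa N_{\hat f}\big)\ge c_d\,\alpha. \tag{8}$$
Integrating first in $v$, and using $|f_\theta-\tau|\le\alpha$, we also have
$$PN_f\le2\|\Delta_f\|_1+4\alpha. \tag{9}$$

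## C Proof of Section 4.1

Throughout this section, $\theta$ is the vector given by Proposition B.3.

### C.1 Proof of Theorem 4.1

Fix everything except $v_i$, and let $q(v)$ be the value of $\hat f(x_i,\tau_i)$ when $v_i=v$. We claim that $q$ is nondecreasing.

Suppose that $v<v'$ and $q(v')<q(v)$, and let $y<y'$ be the two responses. By (4), the left side of Lemma B.1 equals
$$\frac1n\int_y^{y'}\big(\mathbf 1\{z<q(v)\}-\mathbf 1\{z<q(v')\}\big)\,dz\ge0 .$$
Equality must hold, so both fits minimize both objectives. The tie-breaking rule then makes the fits equal, which is a contradiction.

By monotonicity, every $v\in[\frac14,\frac12]$ satisfies $|q(v)-\tau_i|\le4\int_0^1|q(w)-\tau_i|\,dw$. Consequently,
$$\mathbb EN_{\hat f}(\zeta_i)\le8\,\mathbb E|\hat f(x_i,\tau_i)-\tau_i|+2\alpha\le8\,\mathbb E|\Delta_{\hat f}(\zeta_i)|+10\alpha .$$
For $m=1$ we have $\Delta_f\circ\iota=\Delta_f$. So (8) gives
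$$(2+8\kappa)\,\mathbb E\,\mathbb P_n|\Delta_{\hat f}|\ge(c_d-10\kappa)\alpha\ge c_d\alpha/2.\qquad∎$$

### C.2 Proof of Theorem 4.2

We first bound the complexity of the classes involved. By Sauer's lemma, a class of pseudo-dimension $K$ produces at most $(L+1)^K$ outcomes on $L$ comparisons of the form $f(w)\ge t$. The same holds for comparisons of the form $f(w)>t$.

On $2n$ observations, two comparisons per term determine $N_f$. At most $Cn^3m\le Cn^4$ comparisons determine $f$ to within $n^{-2}$ at all terms and their reflections. Also, $g_f$ is $\alpha^{-1}$-Lipschitz in $f$, and $\alpha^{-1}\le n$. Therefore Lemma F.1 applies, with $\Gamma=CK\log n$, to each of
$$|\Delta_f|,\qquad|\Delta_f|\circ\iota,\qquad\Delta_f^2,\qquad\delta_f,\qquad g_f,\qquad N_f,$$
averaged over the $m$ levels of an observation.

*Part (i).* Combining (8), (9) and (12) gives
$$c_d\alpha\le(4+4\kappa)\,\mathbb E\|\Delta_{\hat f}\|_1+8\kappa\alpha+CK\log n/n .$$
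Since $8\kappa\le c_d/4$, the claim follows.

*Part (ii).* We may assume $K_0\log n\le n$. Split the levels into $L$ equal intervals. Let $f_-$ and $f_+$ replace $f(x,\tau)$ by its values at the left and right ends of the interval containing $\tau$.

For non-crossing $f$, we have $f_-\le f\le f_+$ and $\|f_+-f_-\|_1\le1/L$. It follows that
$$|\Delta_f|\le|\Delta_{f_-}|+|\Delta_{f_+}|,\qquad N_f\le N_{f_-}+N_{f_+}.$$
The functions $f_\pm$ lie in a class of pseudo-dimension at most $LK_0$. Applying (9) and (12) to them in (8) gives
$$c_d\alpha\le C\,\mathbb E\|\Delta_{\hat f}\|_1+16\kappa\alpha+C/L+CLK_0\log n/n .$$
Take $L=\lceil(n/(K_0\log n))^{1/2}\rceil$. Since $16\kappa\le c_d/2$ and $\|\Delta_{\hat f}\|_1=\mathcal W(\hat f,f_\theta)$, the claim follows. ∎

### C.3 Proof of Theorem 4.3

Put $\bar\sigma^2=\sigma^2+\epsilon_n^2\le1$. We replace $\mathbb P_n$ by $P$ in (6), and then bound each population term by $\mathcal W$.

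*Step (i): Passing to the population.* Write each sum of absolute values in (6) as a maximum over signs. This adds $Ck\le Cn\epsilon_n^2$ to $\Gamma$, so $\Gamma\le Cn\bar\sigma^2$.

We have $\delta_f^2\le4\Delta_f^2$ and $g_f^2\le N_f$. By (9) and (12),
$$\mathbb E(\mathbb P_n+P)\Delta_{\hat f}^2\le C\bar\sigma^2,\qquad\mathbb E(\mathbb P_n+P)N_{\hat f}\le C\bar\sigma .$$
Apply (11) with $t=1$ to the $\delta$ terms, and with $t=\bar\sigma^{1/2}$ to the $g$ terms. Replacing $\mathbb P_n$ by $P$ in (6) then costs at most $C\bar\sigma^{3/2}$.

*Step (ii): The $g$ terms.* Integrating the integrand of $g_f$ over $\tau$ gives $z-F_f(z\mid x)$. Each $z$ is reached from a set of ranks $v$ of length at most $\alpha$. Hence
$$\sum_j|Pg_f\mathbf 1_{R_j}|\le\iint|F_f(z\mid x)-z|\,dz\,dx\le\mathcal W(f,f_\theta)+\alpha .$$

*Step (iii): The $\delta$ terms.* Since $\delta_f\circ\iota=-\delta_f$, it suffices to treat the sets $S_j$. On these sets, $f_\theta\in[\frac14,\frac12]$ and $v\le\frac18$. By (4), $\delta_f+f_\theta$ equals $f$ clipped to $[v,1-v]$. Therefore
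$$|\delta_f-\Delta_f|\le|\Delta_f|\,\mathbf 1\{|\Delta_f|>\tfrac18\}\le8\Delta_f^2 .$$

For any signs $s_j$, put $\lambda(x,\tau)=\sum_js_j\mathbf 1_{Q_j^\circ}(x,\tau)\lambda_j(\tau)$. Then $\sum_js_jP\Delta_f\mathbf 1_{S_j}=\iint\lambda\Delta_f$.

Let $\phi_x$ be a primitive of $z\mapsto\lambda(x,F_{f_\theta}(z\mid x))$. It is 1-Lipschitz, and its derivative is $h^{-1}$-Lipschitz. Taylor's theorem gives
$$\lambda\Delta_f\le\phi_x(f)-\phi_x(f_\theta)+\Delta_f^2/h .$$
By Kantorovich duality, the $\tau$-integral of $\phi_x(f)-\phi_x(f_\theta)$ is at most $W_1(\eta_f(x),\eta_{f_\theta}(x))$. Hence
$$\sum_j|P\delta_f\mathbf 1_{S_j}|\le\mathcal W(f,f_\theta)+C\|\Delta_f\|_2^2/h .$$

Combining the three steps,
$$(c_d-\kappa)\alpha\le3\,\mathbb E\,\mathcal W(\hat f,f_\theta)+C\bar\sigma^2/h+C\bar\sigma^{3/2}.$$
Here $\alpha\asymp\epsilon_n$ and $h\asymp\epsilon_n^{1/\beta}$. Since $\beta>1$, for large $n$ we have $\bar\sigma^2\le2c_1\min(\epsilon_n^{1+1/\beta},\epsilon_n^{4/3})$. For small $c_1$, the last two terms total at most $c_d\alpha/2$. ∎

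*Proof of (3).* Let $u_f$ be the check loss of $f$ minus that of $f^*$, so that $u_f^2\le(f-f^*)^2$. For any $f\in\mathcal F$, optimality and (1) give
$$\tfrac14\mathbb E\|\hat f-f^*\|_2^2\le\|f-f^*\|_2^2+\mathbb E(P-\mathbb P_n)u_{\hat f}.$$
By (11) and (12), the last term is at most $3t\,\mathbb E\|\hat f-f^*\|_2^2+CK\log n/(nt)$. Take $t=1/24$. ∎

## D Proof of Section 4.2

Let $h^{-1}=\lfloor(\epsilon_{n,m}+\epsilon_n^*)^{-1/\beta}\rfloor$, and partition $[0,1]^d$ into cubes of side $h$. Let $\mathcal F$ consist of the non-crossing, $[0,1]$-valued functions that are polynomials of degree less than $\beta$ on each cube.

*Bounding the approximation error.* On a cube with level interval $[t,t+h]$, let $q$ be the Taylor polynomial of $f^*$ at the center. Then $|q-f^*|\le C_1h^\beta$. If $\beta=1$, take $f_\circ=q$.

If $\beta>1$, we also have $|\partial_\tau(q-f^*)|\le C_1h^{\beta-1}$, and we take
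$$f_\circ=q+C_1h^\beta\big(1-2(\tau-t)/h\big).$$
For small $h$, this function increases in $\tau$ on the cube. It satisfies $f_\circ(x,t)\ge f^*(x,t)$ and $f_\circ(x,t+h)\le f^*(x,t+h)$, so its jumps between cubes are upward. In both cases, $f_\circ\in\mathcal F$ and $\|f_\circ-f^*\|_\infty\le Ch^\beta$.

*Bounding the stochastic error.* For each cube $Q$, let $\varphi_Q$ be a polynomial basis that is orthonormal for the uniform law on $Q$ and vanishes off $Q$. Its entries are bounded by $C$. Put
$$Z_Q=\sup_u\Big|(\mathbb P_n-P)\,\varphi_Q\big(\mathbf 1\{y\le f_\circ+u^\top\varphi_Q\}-\tau\big)\Big| .$$
Write $\hat f-f_\circ=\sum_Qu_Q^\top\varphi_Q$, so that $\|\hat f-f_\circ\|_2^2=h^d\sum_Q|u_Q|^2$. Integrate the derivative of the loss along the segment from $f_\circ$ to $\hat f$. By optimality and (1),
$$\tfrac14\|\hat f-f^*\|_2^2\le\|f_\circ-f^*\|_2^2+\|\hat f-f_\circ\|_2\Big(h^{-d}\sum_QZ_Q^2\Big)^{1/2}. \tag{10}$$

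For one observation, let $w$ be the fraction of its $m$ pairs $(x,\tau_l)$ that lie in $Q$. Then $\mathbb Ew^2\le h^{d-1}(h^2+h/m)$. Let $a_u$ be one coordinate of the function in $Z_Q$, averaged over the $m$ levels. The class $\{a_u\}$ has envelope $Cw$.

The sets $H_u=\{(x,\tau,y):y\le f_\circ+u^\top\varphi_Q\}$ have bounded VC dimension. For any finitely supported law $\nu$ on observations,
$$\nu(a_u-a_{u'})^2\le C\,\nu(w^2)\;\tilde\nu(H_u\triangle H_{u'}).$$
Here $\tilde\nu$ draws an observation from $\nu$ reweighted by $w^2$, and then picks one of its pairs in $Q$ uniformly. Lemma F.2 therefore gives $\mathbb EZ_Q^2\le C\,\mathbb Ew^2/n$. Inserting this into (10),
$$\mathbb E\|\hat f-f^*\|_2^2\le C\Big(h^{2\beta}+\frac{h^{-(d-1)}}n+\frac{h^{-d}}{nm}\Big)\le Ch^{2\beta}.$$

*Complexity of the slices.* We have $K_0\le Ch^{-(d-1)}$. If $m\le m_n^*/\log^2n$, then $mh\le C(\log n)^{-4/3}$. Hence $K_0\log n/n\le C\epsilon_{n,m}^2\,mh\log n=o(\epsilon_{n,m}^2)$.

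*The minimax bound.* Now let $h^{-1}=\lceil m_n^*\rceil$. Consider the functions $\tau+\kappa h^\beta\chi(\tau)\sum_j\theta_j\chi_j(x)$, with $\theta_j\in\{0,1\}$. Here $\chi$ is a fixed smooth bump on $(0,1)$, and the $\chi_j$ are rescaled bumps on the $h^{-(d-1)}$ cubes of $\mathcal X$. For small $\kappa$, these functions lie in $\mathcal Q$.

The conditional densities of neighboring hypotheses differ by $O(\kappa h^\beta)$ on one cube. Their Kullback–Leibler divergence is thus at most $C\kappa^2nh^{2\beta+d-1}\le\frac12$. That cube contributes at least $ch^{\beta+d-1}$ to their distance in $\mathcal W$. Assouad's lemma gives the lower bound $ch^\beta\ge c'\epsilon_n^*$. ∎

## E Proof of Sections 4.3 and 4.4

**Lemma E.1.** *Let $(x_i,y_i)$ be i.i.d. copies of any pair $(X,Y)$ with $Y\in[0,1]$, each with one independent uniform level. Let $A_1,\dots,A_B$ be i.i.d. random sets, independent of the data, each with $X$-probability at least $B\log n/n$. Let $\hat q_b\in[0,1]$ minimize the check loss over the observations in $A_b\times J_b$. Let $\bar\eta$ be the law of $Y$ given $X\in A_1$, averaged over $A_1$. Then*
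$$\mathbb E\,W_1^2\Big(\frac1B\sum_b\delta_{\hat q_b},\ \bar\eta\Big)\le\frac CB,$$
*where $\delta_q$ here denotes the point mass at $q$.*

*Proof.* Assume $B\ge2$, and fix $z\in[0,1]$. Let $n_b$ be the number of observations in $A_b\times J_b$. Then $\Pr(n_b=0)\le1/n\le1/B$.

For a nonempty cell, let $p_b$ be the fraction of its responses that are at most $z$, and let $\bar\tau_b\in J_b$ be its mean level. The right derivative of the cell's loss at $z$ is $n_b(p_b-\bar\tau_b)$. Almost surely, then,
$$\xi_b:=\mathbf 1\{n_b\ge1,\ \hat q_b\le z\}=\mathbf 1\{n_b\ge1,\ p_b>\bar\tau_b\}.$$
Set $p_b=0$ for an empty cell.

*The mean.* Almost surely,
$$\mathbf 1\{p_b\ge b/B\}\le\xi_b\le\mathbf 1\{p_b>(b-1)/B\}.$$
The levels are independent of the pairs $(x_i,y_i)$, so the law of $p_b$ does not depend on $b$. Summing over $b$ gives
$$\mathbb E\lfloor Bp_1\rfloor\le\mathbb E\sum_b\xi_b\le\mathbb E\lceil Bp_1\rceil .$$
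Given $A_1$ and $n_1\ge1$, the mean of $p_1$ is $\Pr(Y\le z\mid X\in A_1)$. So the mean of $B^{-1}\sum_b\xi_b$ is within $2/B$ of $\bar\eta([0,z])$.

*The variance.* Condition on the bin labels of all the levels. The $\xi_b$ are then independent, so the conditional variance of their sum is at most $B/4$.

The conditional mean $a_b\in[0,1]$ of $\xi_b$ is a function of the indicators $\mathbf 1\{\tau_i\in J_b\}$, $i\le n$. Let $\chi_{ib}$ be these indicators, standardized. Expand $a_b$ in the orthonormal basis $\prod_{i\in I}\chi_{ib}$, $I\subseteq\{1,\dots,n\}$, with coefficients $\hat a_b(I)$. For $b\ne b'$, we have $\mathbb E\chi_{ib}\chi_{ib'}=-1/(B-1)$. By the Cauchy–Schwarz inequality,
$$|\operatorname{Cov}(a_b,a_{b'})|=\Big|\sum_{I\ne\emptyset}\hat a_b(I)\hat a_{b'}(I)\Big(\frac{-1}{B-1}\Big)^{|I|}\Big|\le\frac1{4(B-1)} .$$
Altogether, $\operatorname{Var}\sum_b\xi_b\le3B/4$.

The fraction of empty cells has second moment at most $1/B$. So the two distribution functions differ at $z$ by at most $C/B$ in mean square. Integrating over $z$ and applying Jensen's inequality completes the proof. ∎

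### E.1 Proof of Theorem 4.5

Fix $x$, and let $A_b$ be the box of bin $b$ that contains $x$. Its volume is at least $h^{d-1}\ge B\log n/n$. Lemma E.1 gives
$$\mathbb E\,W_1^2(\eta_{\hat f}(x),\bar\eta(x))\le Ch^{2\beta}.$$
Here $\bar\eta(x)$ has distribution function $\mathbb EF_{f^*}(\cdot\mid\tilde X)$, with $\tilde X$ uniform on the random box $A_1$. For $d=1$, we have $\bar\eta=\eta_{f^*}$, and the upper bound follows.

Let $d\ge2$. Since $f^*$ is Lipschitz, $W_1(\bar\eta(x),\eta_{f^*}(x))\le Ch$ for every $x$. This suffices when $\beta=1$.

Now let $1<\beta\le2$ and $x\in[2h,1-2h]^{d-1}$. Then $\tilde X-x$ is the difference of two independent uniform points of $[0,h)^{d-1}$, so it has mean zero. The gradient
$$\nabla_xF_{f^*}(z\mid x)=-\frac{\nabla_xf^*}{\partial_\tau f^*}\big(x,F_{f^*}(z\mid x)\big)$$
is $(\beta-1)$-Hölder in $x$, uniformly in $z$. Taylor's theorem gives $W_1(\bar\eta(x),\eta_{f^*}(x))\le Ch^\beta$.

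The remaining points $x$ have measure $O(h)$. They contribute $O(h^2)$ to the $L_1$ norm of the bias, and $O(h^{3/2})$ to its $L_2$ norm. This proves both upper bounds.

For the lower bound, fix $(x,\tau)$. Its cell contains at most $C\log n$ responses on average, and each has conditional density at most 2. If the cell is nonempty, $\hat f(x,\tau)$ is one of these responses. Hence
$$\Pr\big(|\hat f(x,\tau)-f^*(x,\tau)|\le t\big)\le1/n+Ct\log n .$$
Taking $t=c/\log n$ with $c$ small gives the claim. ∎

### E.2 Proof of Proposition 4.6

*Part (i).* Let the nonterminal state pay the reward $f^*(U)$ and then terminate. The last update of DQPOPE is the regression problem of Section 2 with $d=1$, and $\boldsymbol\eta^\pi=\eta_{f^*}$. Theorem 4.2(ii) with $K_0=1$ gives the lower bound
$$cn^{-\beta/(2\beta+1)}-C\sqrt{\log n/n}\ \ge\ c'N^{-\beta/(2\beta+1)}.$$

*Part (ii).* Write $\hat\eta_t=\eta_{\hat f_t}$, and let $\mathcal T^\pi$ be the distributional Bellman operator. Given the earlier batches, the responses at a pair $x$ have law $\mathcal T^\pi\hat\eta_{t-1}(x)$. This holds whether or not $\hat f_{t-1}$ crosses. Lemma E.1 with $A_b=\{x\}$ gives
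$$\mathbb E\,W_1\big(\hat\eta_t(x),\mathcal T^\pi\hat\eta_{t-1}(x)\big)\le CB^{-1/2}.$$

Let $\eta^\pi(x)$ be the return law from $x$, and put $e_t=\max_x\mathbb E\,W_1(\hat\eta_t(x),\eta^\pi(x))$. Couple $\mathcal T^\pi\hat\eta_{t-1}(x)$ and $\eta^\pi(x)=\mathcal T^\pi\eta^\pi(x)$ through a common reward and next pair. This gives $e_t\le CB^{-1/2}+\gamma e_{t-1}$. By convexity of $W_1$,
$$\mathbb E\,W_1(\boldsymbol\eta^\pi,\hat{\boldsymbol\eta}_T)\le e_T\le\frac{C}{(1-\gamma)\sqrt B}+\gamma^T .$$
Finally, substitute $n=N/T$ and use $\gamma^T\le1/N$. ∎

## F Supporting Lemmas

The first lemma is the standard offset symmetrization argument; see Liang et al. (2015).

**Lemma F.1.** *Let $P_n$ be the empirical measure of $n$ i.i.d. observations with law $P$. Let $\mathcal K$ be a class of functions bounded by 2. Suppose that, on any $2n$ points, $\mathcal K$ has a sup-norm $(C/n)$-net of size at most $e^\Gamma$, where $\Gamma\ge1$. Then, for $0<t\le1$,*
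$$\mathbb E\sup_{g\in\mathcal K}\big\{(P_n-P)g-t(P_n+P)g^2\big\}\le\frac{C\Gamma}{nt}. \tag{11}$$
*If the functions take values in $[0,1]$, then also*
$$\mathbb E\sup_{g\in\mathcal K}(P_n-2P)g\le\frac{C\Gamma}n. \tag{12}$$

*Proof.* Let $g_i$ and $g_i'$ be the values of $g$ on the sample and on an independent copy. With independent random signs $s_i$, the left side of (11) is at most
$$\frac1n\,\mathbb E\sup_g\sum_i\big[s_i(g_i-g_i')-t(g_i^2+g_i'^2)\big].$$
Passing to the net costs $C/n$. For fixed $g$, the exponential of $t$ times the sum has conditional mean at most 1, since $(g_i-g_i')^2/2\le g_i^2+g_i'^2$. So the expected maximum over the net is at most $\Gamma/t$. This proves (11). For (12), take $t=\frac13$ and use $g^2\le g$. ∎

**Lemma F.2** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

*(a) For $0<t<1$, a VC class of sets has $L_2(\nu)$ covering numbers at radius $t$ at most $(A/t)^a$, for every law $\nu$. The constants $A$ and $a$ depend only on its VC dimension.*

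*(b) Let a class of functions have envelope $F$. Suppose that its $L_2(\nu)$ covering numbers at radius $t\|F\|_{L_2(\nu)}$ are at most $(A/t)^a$, for all $0<t<1$ and all finitely supported $\nu$. Then*
$$\mathbb E\sup_g|(P_n-P)g|^2\le C(A,a)\,PF^2/n .$$
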